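# AMPLIFIED-LAZIER-GREEDY ALGORITHM: THE OPTIMAL GUARANTEE FOR MONOTONE NON-SUBMODULAR MAXIMIZATION WITH NOISY SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a monotone set function under a cardinality constraint when the function is accessed only through a noisy selection step. The step returns a candidate whose marginal contribution is within an unobserved random factor $\xi\sim\mathcal D$ of the best one. The Stochastic-Lazier-Greedy Algorithm guarantees $1-e^{-\mu\gamma}-\epsilon$, where $\mu$ is the mean of $\mathcal D$ and $\gamma$ is the submodularity ratio. We identify the number $\kappa(\mathcal D)\in[\mu,2\mu]$ that should replace $\mu$. For every $\nu<\kappa(\mathcal D)$, our algorithm guarantees $1-e^{-\nu\gamma}$ in expectation. It uses $O_{\mathcal D,\nu}(n)$ function evaluations if the selection rule stays fixed within each iteration or if $1$ lies in the support of $\mathcal D$, and polynomially many otherwise. Exceeding $1-e^{-\kappa(\mathcal D)\gamma}$ by a constant requires exponentially many selection steps. The inequality $\kappa(\mathcal D)>\mu$ holds on an open dense set of distributions, which includes every distribution with a positive density on $(0,1)$.

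*2020 Mathematics Subject Classification.* Primary: 90C27; Secondary: 68W20, 68W25.

*Key words and phrases.* Set function maximization, cardinality constraint, non-submodular, noisy selection, greedy algorithm.

## 1. Introduction

Choosing $k$ out of $n$ elements so as to maximize a monotone utility function $f$ is a basic task in sensor placement, feature selection and data summarization. Greedy algorithms are the usual tool for it, and their guarantees depend on how accurately a good element can be selected in each iteration.

With exact function values, the best guarantee is known. Nemhauser et al. [18] prove that the Standard-Greedy Algorithm achieves $1-1/e$ for submodular functions, and Nemhauser and Wolsey [17] show that polynomially many evaluations cannot do better. Das and Kempe [6] obtain $1-e^{-\gamma}$ for functions with submodularity ratio $\gamma$, which is optimal by Harshaw et al. [10]. The Lazier-Greedy Algorithm of Mirzasoleiman et al. [16] examines only a random subset in each iteration. It loses $\epsilon$ in the guarantee and uses $O(n\log(1/\epsilon))$ evaluations. Khanna et al. [13] and Hashemi et al. [11] analyze it for non-submodular functions.

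Less is known when the selection is noisy. Hassidim and Singer [12] assume that the selected element is only a $\xi$-approximation of the best one, where $\xi$ is drawn from a distribution $\mathcal D$ with mean $\mu$. They obtain $1-e^{-\mu}$ for submodular functions, and Qian et al. [19] extend this to $1-e^{-\mu\gamma_{\min}}$. Han et al. [9, Theorem 3.3] combine noisy selection with sampling in the Stochastic-Lazier-Greedy Algorithm (SLG), which achieves $1-e^{-\mu\gamma_{\min}}-\epsilon$ with $O(n\log(1/\epsilon))$ evaluations. To our knowledge, $\mu\gamma_{\min}$ is the best exponent known in this setting. Repeating the selection does not obviously improve it, because the only way to choose among the answers is the same noisy step.

Our main contribution is the Amplified-Lazier-Greedy Algorithm (ALG). It uses $f$ only through the selection step of the SLG, and it approaches the optimal exponent for every $\mathcal D$. We define the *amplified mean* $\kappa=\kappa(\mathcal D)$ and prove the following.

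- For every $\nu<\kappa$, the ALG achieves $1-e^{-\nu\gamma_{\min}}$ in expectation (Theorem 3.6). It uses $O(n)$ evaluations if the selection rule is fixed within each iteration, or if $1$ is in the support of $\mathcal D$. Otherwise it uses polynomially many. The constants and the degree depend only on $\mathcal D$ and $\nu$, but they are large and in general not explicit.
- An algorithm that sees only the selected elements needs exponentially many selection steps to exceed $1-e^{-\kappa\gamma}$ by a constant (Theorem 4.1).
- We have $\mu\le\kappa\le2\mu$, and $\kappa>\mu$ on an open dense set of distributions (Proposition 5.1 and Theorem 5.3). For these distributions the guarantees of [9, 12, 19] are strictly improved. When $\kappa=\mu$, as for constant $\xi$, Theorem 4.1 shows that their exponent is optimal.

For example, $\kappa=1/\lfloor1/\mu\rfloor$ for Bernoulli noise. For a submodular function and $\mu=0.51$, the guarantee rises from about $0.400$ to $1-1/e-\epsilon\approx0.632$.

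Several earlier ideas are related to ours. Majority voting over noisy comparisons is classical [8], and it already handles the case $\Pr[\xi=1]>1/2$. Singla et al. [20] maximize submodular functions by repeated preference queries, assuming that the better element wins with probability above $1/2$. That assumption fails in our setting, which is closer to selection with adversarial comparators [1, 3]. Our selection procedure lets a bandit algorithm play against itself, an idea from dueling bandits [2, 7]. Its analysis uses the principle that regularization gives stability and stability gives generalization [5]. Our hardness proof hides an optimal set in the manner of [10, 17].

Sect. 2 defines the problem and the amplified mean. Sect. 3 presents and analyzes the ALG. Sect. 4 proves the matching hardness result. Sect. 5 compares $\kappa$ with $\mu$, and Sect. 6 concludes.

## 2. Preliminaries

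We are given a ground set $V$ of size $n$, a cardinality $k\in\{1,\dots,n\}$ and a distribution $\mathcal D$ on $[0,1]$ with mean $\mu$. The function $f:2^V\to\mathbb R_{\ge0}$ is monotone. Let $S^*$ maximize $f$ among the sets of size at most $k$, and let $OPT=f(S^*)$. We use the following notation.

- The marginal contributions are $f_S(U)=f(S\cup U)-f(S)$ and $f_S(v)=f_S(\{v\})$.
- We write $[j]=\{1,\dots,j\}$ and $x_+=\max\{x,0\}$. The variable $\xi$ has distribution $\mathcal D$.
- For a distribution $Q$ and a function $w$ on a finite set, $\langle Q,w\rangle=\sum_xQ(x)w(x)$ and $\max_Aw=\max_{x\in A}w(x)$.

**Definition 2.1.** (Submodularity ratio [6, 9]) The ratio $\gamma_{\min}$ is the largest $\gamma\in[0,1]$ such that $\sum_{v\in U}f_L(v)\ge\gamma f_L(U)$ for all disjoint $L,U$ with $|L|\le k-1$ and $|U|\le k$.

**Definition 2.2.** (Selector) A *call* is a pair $(S,R)$ with $\emptyset\ne R\subseteq V\setminus S$. At each call a fresh independent $\xi\sim\mathcal D$ is drawn, and the *selector* returns some $v\in R$ with
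$$f_S(v)\ge\xi\cdot\max_{u\in R}f_S(u).$$
The algorithm sees only $v$. As in [9], the call counts as $|R|$ function evaluations.

The choice among the admissible elements may be adversarial and may depend on all earlier calls and answers. The selector is *stationary* if, when a set $S$ first appears in a call, it commits to a rule for all calls with this $S$. The rule maps $R$, $\xi$ and fresh randomness to an admissible element. It may depend on $f$, $S$ and the earlier calls and answers.

**Remark 1.** The SLG uses $f$ and $\xi$ only through a selector. It makes one call for each set $S$, so every selector behaves towards it as a stationary one.

The next definition describes what can be inferred from the frequencies of a selector's answers. For $\delta\ge0$, a distribution $P_A$ on a finite set $A$ is said to *$\delta$-fit* a nonnegative function $w$ if
$$P_A\big(w\ge t\max\nolimits_Aw\big)\ge\Pr[\xi\ge t]-\delta\qquad\text{for all }t\in[0,1].\tag{1}$$
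This condition is unchanged when $w$ is rescaled. For $\delta=0$ it is stochastic domination. The quantile coupling then gives a randomized rule that turns $\xi$ into an element $x$ with distribution $P_A$ and $w(x)\ge\xi\max_Aw$.

**Definition 2.3.** (Amplified mean) A *choice system* $P$ on a finite nonempty set $X$ consists of a distribution $P_A$ on every nonempty $A\subseteq X$. Let $W_\delta(P)$ be the set of all $w\in[0,1]^X$ with $\max_Xw=1$ such that every $P_A$ $\delta$-fits $w$. Define
$$\operatorname{val}_\delta(P)=\max_Q\min_{w\in W_\delta(P)}\langle Q,w\rangle,\qquad \kappa_N(\mathcal D)=\inf_{P:\,|X|\le N}\operatorname{val}_0(P),\qquad\kappa(\mathcal D)=\inf_N\kappa_N(\mathcal D),$$
where $Q$ ranges over the distributions on $X$.

The set $W_\delta(P)$ contains the all-ones function, and it is compact by the next lemma. The minimax theorem, applied to the convex hull of $W_0(P)$, therefore gives a finitely supported distribution $\pi$ on $W_0(P)$ with
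$$\mathbb E_{w\sim\pi}[w(x)]\le\operatorname{val}_0(P)\qquad\text{for all }x\in X.\tag{2}$$

**Lemma 2.4.**

(a) *The set $W_\delta(P)$ is compact.*

(b) *For every $N$ and $\eta>0$ there is $\delta>0$ such that $\operatorname{val}_\delta(P)\ge\kappa-\eta$ for all choice systems on at most $N$ points. Moreover, $\kappa_N$ is lower semicontinuous in $\mathcal D$ under weak convergence.*

(c) *We have $\kappa\le\kappa_N\le\kappa+1/N+\sqrt{\ln N/(2N)}$.*

**Proof.** Fix $X$. Suppose that $\mathcal D_l\to\mathcal D$ weakly, $\delta_l\to\delta$, $P^l\to P$ and $w^l\to w$, where $w^l\in W_{\delta_l}(P^l)$ with respect to $\mathcal D_l$. We claim that $w\in W_\delta(P)$.

Condition (1) is trivial if $t=0$ or $\max_Aw=0$. Otherwise choose $t'\in(0,t)$ such that no ratio $w(x)/\max_Aw$ with $x\in A$ lies in $[t',t)$. For large $l$, every $x\in A$ with $w^l(x)\ge t'\max_Aw^l$ satisfies $w(x)\ge t\max_Aw$. Hence, with $\xi_l\sim\mathcal D_l$,
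$$P_A(w\ge t\max\nolimits_Aw)\ge\liminf_l\Pr[\xi_l>t']-\delta\ge\Pr[\xi>t']-\delta\ge\Pr[\xi\ge t]-\delta.$$
This proves the claim, and (a) follows.

For (b), it suffices to show that $\liminf_l\operatorname{val}_{\delta_l}(P^l)\ge\kappa_N(\mathcal D)$ whenever $\mathcal D_l\to\mathcal D$, $\delta_l\to0$ and each $P^l$ has at most $N$ points. Here the values are taken with respect to $\mathcal D_l$. Pass to a subsequence that attains the lower limit and on which $X$ is fixed and $P^l\to P$. Let $Q$ attain $\operatorname{val}_0(P)$, and let $w^l$ minimize $\langle Q,\cdot\rangle$ on $W_{\delta_l}(P^l)$. Along a further subsequence, $w^l\to w\in W_0(P)$. Thus
$$\operatorname{val}_{\delta_l}(P^l)\ge\langle Q,w^l\rangle\to\langle Q,w\rangle\ge\kappa_N(\mathcal D).$$

For (c), we sparsify a mixed strategy by sampling, as in [14]. Take any $P$, take $\pi$ as in (2), and draw $w^1,\dots,w^N$ independently from $\pi$. Let $x_i$ be the first point with $w^i(x_i)=1$ in a fixed order of $X$. Let $P'$ be the restriction of $P$ to $\{x_1,\dots,x_N\}$. Every $w^i$ restricts to a member of $W_0(P')$, so
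$$\kappa_N\le\operatorname{val}_0(P')\le\max_j\frac1N\sum_iw^i(x_j)\le\operatorname{val}_0(P)+\frac1N+\max_jZ_j,$$
where $Z_j=\frac1N\sum_{i\ne j}\big(w^i(x_j)-\mathbb E_{w\sim\pi}[w(x_j)]\big)$. Conditioning on $x_j$ and using Hoeffding's lemma gives $\mathbb E[e^{aZ_j}]\le e^{a^2/(8N)}$ for $a>0$. Therefore
$$\mathbb E[\max_jZ_j]\le\inf_{a>0}\Big(\frac{\ln N}a+\frac a{8N}\Big)=\sqrt{\frac{\ln N}{2N}}.$$
Taking the infimum over $P$ completes the proof. □

By (c), a finite-dimensional problem determines $\kappa$ to any prescribed accuracy. The next lemma connects choice systems with selectors.

**Lemma 2.5.** *For any selector and any history, the empirical distribution of the answers to $q$ further calls $(S,B)$ $\delta$-fits $f_S$ with probability at least $1-2e^{-2q\delta^2}$.*

**Proof.** The fraction of answers $v$ with $f_S(v)\ge t\max_Bf_S$ is at least the fraction of calls with $\xi\ge t$. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], the latter fraction is within $\delta$ of $\Pr[\xi\ge t]$ for all $t$ simultaneously, except with probability at most $2e^{-2q\delta^2}$. □

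## 3. The amplified-lazier-greedy algorithm

The ALG is presented as Algorithm 1. It keeps the outer loop of the SLG and replaces the single call to the selector by a procedure Amplify.

**Algorithm 1.** Amplified-Lazier-Greedy

**Input:** a selector for $f$, a cardinality $k$, the distribution $\mathcal D$, and a number $0\le\nu<\kappa$.
**Output:** a set $S$ with $k$ elements.

```plaintext
set η ← (κ − ν)/7,  s ← ⌈(n/k) ln(1/η)⌉,  S ← ∅
while |S| < k do
    set R ← the elements seen in s independent uniform draws from V \ S
    set v ← Amplify(S, R)
    update S ← S ∪ {v}
end while
return S
```

To describe Amplify, we fix the following constants, which depend only on $\mathcal D$ and $\eta$.

- $N\ge3$ is an integer with $N-1\ge4\eta^{-3}\ln^2N$, and $\lambda=\eta/\ln N$.
- $\delta$ is given by Lemma 2.4(b) for this $N$ and $\eta$.
- $q=\lceil\ln(2^{N+1}/\eta)/(2\delta^2)\rceil$.

Let $P$ be a choice system on $[N]$, and let $P|_j$ be its restriction to $[j]$. For $i\in[j]$ and a distribution $Q$ on $[j]$, define
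$$g_j(i,Q)=\min\{\langle Q,w\rangle:\ w\in W_\delta(P|_j),\ w(i)=1\}.$$
This is the quality of $Q$ that the data certify under the hypothesis that $i$ is a best element. It lies in $[0,1]$. As a function of $Q$, it is concave and $1$-Lipschitz for $\|\cdot\|_1$. Let $H$ denote entropy with natural logarithms, and let $Q_j$ be the unique maximizer of
$$\Psi_j(Q)=\frac1j\sum_{i=1}^jg_j(i,Q)+\lambda H(Q).$$
Note that $Q_j$ depends only on $P|_j$. We also regard $Q_{j-1}$ as a distribution on $[j]$.

Algorithm 2 repeatedly tests a panel of $N$ candidates. The panel is drawn from a distribution $p_r$ maintained by the bandit rule of Lemma 3.2 below. This rule moves mass towards the candidates against which the output is poorly certified.

**Algorithm 2.** Amplify

**Input:** sets $S$ and $R$, with $m=|R|$.
**Output:** an element of $R$.

```plaintext
set T ← ⌈9m/η²⌉ and start the bandit rule on the set of arms R
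for r = 1, ..., T do
    draw x_1, ..., x_N independently from p_r
    draw J uniformly from {2, ..., N}
    for every nonempty I ⊆ [N] do
        call the selector q times on (S, {x_i : i ∈ I})
        set P_I ← the empirical distribution of the answers, with the mass
                  of each u split equally among {i ∈ I : x_i = u}
    end for
    draw i from Q_{J−1} and set y_r ← x_i
    report arm a_r = x_J and loss ℓ_r = g_J(J, Q_{J−1}) to the bandit rule
end for
return y_r for a uniformly random r ∈ [T]
```

Amplify uses at most $T\cdot2^NqN=O(m)$ function evaluations. Since $m\le s$ and $ks\le n(1+\ln(1/\eta))$, the ALG uses $O(n)$ evaluations, independently of $k$.

The following lemma is the key to the analysis. It shows that a distribution computed without the last panel member is, on average, well certified against that member.

**Lemma 3.1.** *Let $P$ be a random choice system on $[N]$ that takes finitely many values and whose distribution is invariant under permutations of $[N]$. Let $J$ be uniform on $\{2,\dots,N\}$ and independent of $P$. Then*
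$$\mathbb E[g_J(J,Q_{J-1})]\ge\kappa-3\eta.$$

**Proof.** Put $\Phi_j=\Psi_j(Q_j)$. A distribution $Q$ that attains $\operatorname{val}_\delta(P|_j)$ has $g_j(i,Q)\ge\kappa-\eta$ for every $i$. Hence $\Phi_j\ge\kappa-\eta$. Since $\lambda H\le\eta$, we get $\frac1j\sum_ig_j(i,Q_j)\ge\kappa-2\eta$.

By uniqueness, relabeling $[j]$ relabels $Q_j$ in the same way. All terms of this average therefore have the same expectation, and
$$\mathbb E[g_j(j,Q_j)]\ge\kappa-2\eta.\tag{3}$$

Next we compare $Q_j$ with $Q_{j-1}$ for a fixed $P$. Let $i<j$. Any $w\in W_\delta(P|_j)$ with $w(i)=1$ restricts to a member of $W_\delta(P|_{j-1})$. Thus $g_j(i,Q_{j-1})\ge g_{j-1}(i,Q_{j-1})$, which gives
$$\Psi_j(Q_{j-1})\ge\Phi_{j-1}-1/j.$$
By Pinsker's inequality, $H$ is $1$-strongly concave for $\|\cdot\|_1$. So $\Psi_j$ is $\lambda$-strongly concave, and its maximizer satisfies
$$\frac\lambda2\|Q_j-Q_{j-1}\|_1^2\le\Phi_j-\Psi_j(Q_{j-1})\le\Phi_j-\Phi_{j-1}+\frac1j.$$
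We sum over $j$ and use $\Phi_1=1$ and $\Phi_N\le1+\eta$. This gives
$$\sum_{j=2}^N\|Q_j-Q_{j-1}\|_1^2\le\frac2\lambda(\eta+\ln N)\le\frac{4\ln^2N}\eta\le\eta^2(N-1).$$
The Cauchy–Schwarz inequality yields $\mathbb E\|Q_J-Q_{J-1}\|_1\le\eta$. The lemma now follows from (3) and the Lipschitz property of $g_J$. □

The bandit rule is the implicitly normalized forecaster of Audibert and Bubeck [4]; see also [21]. We include a proof of the form that we need.

**Lemma 3.2.** *For a set $R$ of $m$ arms and $T$ rounds, there is a rule that computes a distribution $p_r$ with full support on $R$ from the earlier reports and has the following property. Suppose that $a_r$ has distribution $p_r$ given the earlier rounds and that $\ell_r\in[0,1]$. Put $\hat\ell_r(u)=\ell_r\mathbf 1[a_r=u]/p_r(u)$. Then, for every $o\in R$,*
$$\mathbb E\sum_{r=1}^T\ell_r\le\mathbb E\sum_{r=1}^T\hat\ell_r(o)+3\sqrt{mT}.$$

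**Proof.** Let $\beta=T^{-1/2}$, $z_1\equiv\sqrt m$ and $p_r(u)=z_r(u)^{-2}$. After round $r$, consider
$$\Lambda(c)=\sum_u\frac1{z_r(u)+\beta(\hat\ell_r(u)-c)}-\beta c$$
on the half-line where all denominators are positive. This half-line contains $0$, and $\Lambda$ tends to $+\infty$ at both of its ends. Let $c_r$ be the minimizer and put $z_{r+1}=z_r+\beta(\hat\ell_r-c_r)$. The equation $\Lambda'(c_r)=0$ says that $p_{r+1}$ is a distribution.

We have $1/(z+y)\le1/z-y/z^2+y^2/z^3$ for $z>0$ and $y\ge0$. Hence $\Lambda(c_r)\le\Lambda(0)$ gives
$$\sum_u\frac1{z_{r+1}(u)}-\beta c_r\le\sum_u\frac1{z_r(u)}-\beta\ell_r+\beta^2p_r(a_r)^{-1/2}.$$
Summing over $r$, we obtain
$$\beta\sum_r(\ell_r-c_r)\le\sqrt m+\beta^2\sum_rp_r(a_r)^{-1/2}.$$
Also, $z_{T+1}(o)>0$ gives $\beta\sum_r(c_r-\hat\ell_r(o))\le\sqrt m$. Finally, $\mathbb E[p_r(a_r)^{-1/2}]=\mathbb E\sum_u\sqrt{p_r(u)}\le\sqrt m$. Adding the two inequalities, dividing by $\beta$ and taking expectations proves the lemma. □

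**Lemma 3.3.** *For a stationary selector, the output $v$ of Amplify satisfies*
$$\mathbb E[f_S(v)]\ge(\kappa-5\eta)\max\nolimits_Rf_S.$$

**Proof.** Condition on the history before the procedure and on the selector's rule for $S$. We may assume that $\max_Rf_S>0$. Put $w=f_S/\max_Rf_S$ and fix $o\in R$ with $w(o)=1$. Let $\mathbb E_r$ denote expectation given the rounds before round $r$.

In round $r$, the elements $x_1,\dots,x_N$ are independent and identically distributed. Given these elements, the empirical distributions for different $I$ are independent. By stationarity, the distribution of each depends only on the set $\{x_i:i\in I\}$. Thus $P$ satisfies the assumptions of Lemma 3.1, and
$$\mathbb E_r[\ell_r]\ge\kappa-3\eta.\tag{4}$$

Given $x_1,\dots,x_N$ and $J$, Lemma 2.5 and a union bound show that, with probability at least $1-\eta$, every $P_I$ $\delta$-fits the function $i\mapsto w(x_i)$. If this happens and $x_J=o$, the restriction of this function to $[J]$ is feasible in the definition of $g_J(J,Q_{J-1})$. In that case
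$$\ell_r\le Z:=\sum_{i<J}Q_{J-1}(i)\,w(x_i).$$
The variable $Z$ is determined by $(J,x_1,\dots,x_{J-1},P|_{J-1})$. The element $x_J$ has distribution $p_r$ and is independent of this tuple. Therefore
$$\mathbb E_r[\hat\ell_r(o)]=\mathbb E_r[\ell_r\mid x_J=o]\le\mathbb E_r[Z]+\eta=\mathbb E_r[w(y_r)]+\eta.\tag{5}$$
Combining (4), (5) and Lemma 3.2, we obtain
$$\mathbb E[w(v)]=\frac1T\sum_r\mathbb E[w(y_r)]\ge\kappa-4\eta-3\sqrt{m/T}\ge\kappa-5\eta.\qquad\square$$

The next lemma provides replacements for Amplify when the selector is not stationary.

**Lemma 3.4.** *For an arbitrary selector, one can find $v\in R$ with $\mathbb E[f_S(v)]\ge(\kappa-6\eta)\max_Rf_S$ using*

(a) *$O(m)$ evaluations, if $1$ is in the support of $\mathcal D$;*

(b) *$O(m^N\log(2m))$ evaluations, for every $\mathcal D$.*

**Proof.** Normalize $w$ as in Lemma 3.3.

(a) Make $h=\lceil\ln(1/\eta)/\Pr[\xi\ge1-\eta]\rceil$ calls $(S,R)$, and let $Y$ be the set of answers. With probability at least $1-\eta$, some call has $\xi\ge1-\eta$, and then $\max_Yw\ge1-\eta$.

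Take $\delta'$ from Lemma 2.4(b) for $h$ points and accuracy $\eta$. Call the selector $\lceil\ln(2^{h+1}/\eta)/(2\delta'^2)\rceil$ times on every nonempty subset of $Y$, and let $P$ be the empirical choice system. Return a sample from a distribution that attains $\operatorname{val}_{\delta'}(P)$.

Given any outcome of the first $h$ calls with $\max_Yw>0$, Lemma 2.5 shows that $w|_Y/\max_Yw\in W_{\delta'}(P)$ with probability at least $1-\eta$. Hence $\mathbb E[w(v)]\ge(1-\eta)^3(\kappa-\eta)\ge\kappa-4\eta$. The cost is $hm+O(1)$.

(b) There are at most $m^N$ nonempty sets $B\subseteq R$ with $|B|\le N$. Call the selector $\lceil\ln(2m^N/\eta)/(2\delta^2)\rceil$ times on each of them and store the empirical distributions. With probability at least $1-\eta$, all of them $\delta$-fit $w$.

Now run Amplify with fresh randomness, using the stored distributions in place of new calls. Given the stored data, $P$ depends on $x_1,\dots,x_N$ in a way that commutes with relabeling, and $P|_j$ depends only on $x_1,\dots,x_j$. So the proof of Lemma 3.3 applies whenever all stored distributions fit. Hence $\mathbb E[w(v)]\ge(1-\eta)(\kappa-5\eta)\ge\kappa-6\eta$. □

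From now on, the ALG uses a procedure of Lemma 3.4 whenever the selector is not assumed to be stationary. Let $S_i$ be the set $S$ after $i$ iterations. The remaining analysis follows [9, 16].

**Lemma 3.5.** *For $0\le i<k$, conditioned on the first $i$ iterations,*
$$\mathbb E[f(S_{i+1})-f(S_i)]\ge\frac{\nu\gamma_{\min}}k\big(OPT-f(S_i)\big).$$

**Proof.** Let $j=|S^*\setminus S_i|\le k$. If $j=0$, then $f(S_i)=OPT$ and the claim is trivial. Otherwise, by concavity in $j$, the sample meets $S^*\setminus S_i$ with probability at least
$$1-e^{-sj/n}\ge1-\eta^{j/k}\ge(1-\eta)j/k.$$
Given this event, the first sampled element of $S^*\setminus S_i$ is uniform in that set. By Definition 2.1 and monotonicity,
$$\mathbb E[\max\nolimits_Rf_{S_i}]\ge\frac{1-\eta}k\sum_{v\in S^*\setminus S_i}f_{S_i}(v)\ge\frac{(1-\eta)\gamma_{\min}}k\big(OPT-f(S_i)\big).$$
Now apply Lemma 3.3 or Lemma 3.4, and note that $(1-\eta)(\kappa-6\eta)\ge\kappa-7\eta=\nu$. □

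We can now state the performance guarantee.

**Theorem 3.6.** *Let $0\le\nu<\kappa(\mathcal D)$. For every nonnegative monotone $f$ and every $k$, the Amplified-Lazier-Greedy Algorithm satisfies*
$$\mathbb E[f(S_k)]\ge\big(1-e^{-\nu\gamma_{\min}}\big)\cdot OPT.$$
*It uses $O_{\mathcal D,\nu}(n)$ function evaluations if the selector is stationary or if $1$ is in the support of $\mathcal D$. In the remaining case it uses $n^{O_{\mathcal D,\nu}(1)}$ evaluations.*

**Proof.** Taking expectations in Lemma 3.5 and iterating, we have
$$OPT-\mathbb E[f(S_k)]\le\Big(1-\frac{\nu\gamma_{\min}}k\Big)^k\big(OPT-f(\emptyset)\big)\le e^{-\nu\gamma_{\min}}\cdot OPT.$$
In the first two cases each iteration costs $O(s)$ evaluations, and $ks=O(n)$. In the last case each iteration costs $O(s^N\log(2s))$. □

**Remark 2.** The ALG does not need to know $\gamma_{\min}$. If $\kappa>\mu$, any fixed $\nu\in(\mu,\kappa)$ gives a guarantee strictly above $1-e^{-\mu\gamma_{\min}}$ for every $\gamma_{\min}>0$.

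## 4. Optimality of the guarantee

In this section we show that $\kappa$ cannot be replaced by a larger number. The result concerns the model of Definition 2.2. It does not apply to algorithms that also observe $\xi$ or exact values of $f$.

**Theorem 4.1.** *Fix $\mathcal D$, $\gamma\in(0,1]$ and $\epsilon>0$. There are constants $c,C,k_0>0$ such that the following holds for $k\ge k_0$ and $n\ge Ck$. Consider any randomized algorithm that accesses $f$ only through at most $2^{ck}$ calls, of any size, and outputs a set $S$ with $|S|\le k$. Then there are a nonnegative monotone $f$ with $\gamma_{\min}\ge\gamma$ and $OPT>0$, and a stationary selector, for which*
$$\mathbb E[f(S)]\le\big(1-e^{-\kappa\gamma}+\epsilon\big)\cdot OPT.$$
*If $\gamma=1$, the function $f$ is submodular.*

**Proof.** Fix $\eta\in(0,1/4)$. Choose a choice system $P$ on a set $X$ with $\operatorname{val}_0(P)\le\kappa+\eta$, and choose $\pi$ as in (2). Partition $V$ into groups $V_x$, $x\in X$, each of size at least $\lfloor n/|X|\rfloor$. Draw $w\sim\pi$, and put $w(v)=w(x)$ for $v\in V_x$. Let $x^*$ be the first point with $w(x^*)=1$, and let $O$ be a uniformly random $k$-subset of $V_{x^*}$.

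*The function.* Put $r=\lceil\eta k\rceil$, $K=k-r$ and $\theta=1-\gamma/K$, where $k$ is large enough that $K\ge2$. Define
$$b(j)=\begin{cases}\theta^j,&0\le j\le r,\\ \theta^r(k-j)/K,&r\le j\le k,\end{cases}\qquad u(S)=b(|S\cap O|)\prod_{v\in S\setminus O}\Big(1-\frac{\gamma w(v)}K\Big).$$
Let $F=1-u$ and $f=\min\{F,1-\eta\}$. Then $f$ is monotone, $f(\emptyset)=0$ and $OPT=f(O)=1-\eta$.

The decrement $d_j=b(j)-b(j+1)$ equals $\gamma\theta^j/K$ for $j<r$ and $\theta^r/K$ for $r\le j<k$. Thus $d_j\ge\gamma d_{j'}$ for $j\le j'$.

Let $v\notin S$. If $v\in O$, then $F_S(v)$ is $d_{|S\cap O|}$ times the product in the definition of $u(S)$. If $v\notin O$, then $F_S(v)=u(S)\gamma w(v)/K$. In both cases $F_S(v)\ge\gamma F_{S'}(v)$ whenever $S\subseteq S'$ and $v\notin S'$. Since $u$ is nonincreasing and
$$f_S(v)=\min\{F_S(v),(u(S)-\eta)_+\},\tag{6}$$
we also have $f_S(v)\ge\gamma f_{S'}(v)$. Telescoping gives $\gamma_{\min}\ge\gamma$, and $f$ is submodular if $\gamma=1$.

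*The selector.* Put $B=k+\lceil k\ln(1/\eta)/\gamma\rceil$. Call $S$ *safe* if $|S\cap O|<r$ or $|S\cap V_{x^*}|\ge B$. In the first case $F_S(v)=u(S)\gamma w(v)/K$ for every $v\notin S$, including $v\in O$. In the second case $u(S)\le\theta^{B-k}\le\eta$, so all marginal contributions of $f$ vanish.

By (6), every safe $S$ therefore satisfies $f_S(v)=\phi_S(w(v))$ for $v\notin S$, where $\phi_S$ is concave and nondecreasing with $\phi_S(0)=0$. In particular, $w(v)\ge\xi\max_Rw$ implies $f_S(v)\ge\xi\max_Rf_S$.

For a call $(S,R)$, let $A=\{x:R\cap V_x\ne\emptyset\}$. A *blind answer* draws $x\sim P_A$ and returns the first element of $R\cap V_x$ in a fixed order of $V$. Because $w\in W_0(P)$, this draw can be coupled with $\xi$ so that $w(x)\ge\xi\max_Aw$. Our selector gives this coupled blind answer when $S$ is safe, and a best element otherwise. It is admissible and stationary.

*The output.* Run the algorithm with blind answers to all calls. Its calls and its output $\tilde S$ are then independent of $(w,O)$. For fixed $w$ and $S$, the probability over $O$ that $S$ is not safe is at most
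$$\binom Br\Big(\frac k{|V_{x^*}|}\Big)^r\le\Big(\frac{eBk}{r\lfloor n/|X|\rfloor}\Big)^r\le2^{-r}.$$
The last inequality holds for $n\ge Ck$ with a suitable constant $C$, since $B/r$ is bounded in terms of $\eta$ and $\gamma$.

Take $c=\eta/2$. For large $k$ we have $(2^{ck}+1)2^{-r}\le\eta$. So, with probability at least $1-\eta$, the set $\tilde S$ and the sets $S$ of all calls are safe. The real run can be coupled with the blind run so that they coincide on this event.

Since $|\tilde S|\le k<B$, on this event we have $|\tilde S\cap O|<r$, and hence
$$u(\tilde S)=\prod_{v\in\tilde S}\Big(1-\frac{\gamma w(v)}K\Big)\ge\theta^{\sum_{v\in\tilde S}w(v)}.$$
Here we used $\theta^a\le1-a(1-\theta)$ for $a\in[0,1]$. By (2) and independence, $\mathbb E\sum_{v\in\tilde S}w(v)\le k(\kappa+\eta)$. Jensen's inequality now shows that the real output $S$ satisfies
$$\frac{\mathbb E[f(S)]}{OPT}\le\frac{1-\theta^{k(\kappa+\eta)}+\eta}{1-\eta}.$$
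As $k\to\infty$, we have $\theta^k\to e^{-\gamma/(1-\eta)}$. The right-hand side is therefore at most $1-e^{-\kappa\gamma}+\epsilon$ for small $\eta$ and large $k$. Some fixed pair $(w,O)$ does no better than the average, which proves the theorem. □

## 5. The size of the improvement

We now compare $\kappa$ with $\mu$, starting with general bounds.

**Proposition 5.1.** *For every $\mathcal D$ we have $\mu\le\kappa\le2\mu$. If $\xi$ is constant, then $\kappa=\mu$.*

**Proof.** For $w\in W_0(P)$, condition (1) gives $\langle P_X,w\rangle=\int_0^1P_X(w\ge t)\,dt\ge\mu$. Hence $\kappa\ge\mu$.

Let $\tau(y)=\inf\{t\ge0:\Pr[\xi>t]\le y\}$. This function is nonincreasing, and it satisfies $\int_0^1\tau=\mu$ and $\Pr[\xi>\tau(y)]\le y$. We show that $\kappa\le2\int_0^{1/2}\tau$, which implies both remaining claims.

Let $X=\{0,1\}^h$. Put $t_j=\tau(2^{-j-1})$ for $0\le j<h$ and $t_h=1$. For $o\in X$, let $w^o(x)=t_j$, where $j$ is the length of the common prefix of $o$ and $x$. The distribution $P_A$ generates a string bit by bit, choosing uniformly among the bits that keep the prefix extendable to a member of $A$.

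Fix $o$ and $A$, and let $d$ be the greatest length of a prefix that $o$ shares with a member of $A$. Then $\max_Aw^o=t_d$, and $P_A(w^o\ge t_j)\ge2^{-j}$ for $j\le d$. Given $t\in[0,1]$, take the least $j\le d$ with $t_j\ge t\,t_d$. If $j=0$, then (1) is trivial. Otherwise $t>t_{j-1}$, so $\Pr[\xi\ge t]\le2^{-j}$. Hence $w^o\in W_0(P)$.

Averaging over a uniform $o$ gives
$$\kappa\le\sum_{j<h}2^{-j-1}t_j+2^{-h}\le2\int_0^{1/2}\tau+2^{-h},$$
because $\tau\ge t_j$ on $[2^{-j-2},2^{-j-1}]$. Now let $h\to\infty$. □

For a selector that is exact with probability $p$, we can compute $\kappa$.

**Proposition 5.2.** *Let $\xi=1$ with probability $p>0$ and $\xi=a$ otherwise, where $0\le a<1$. Then*
$$\kappa=a+\frac{1-a}{\lfloor1/p\rfloor}.$$

**Proof.** Given $P$, start with $A$ equal to the support of $P_X$. By (1), every $w\in W_0(P)$ satisfies $w\ge a$ on $A$ and $\max_Aw=1$.

While some $x\in A$ has $P_A(x)<p$, delete one such $x$. Since $P_A(w=1)\ge p$, the deleted point is never the only point of weight $1$. At the end, every remaining point has probability at least $p$, so $|A|\le\lfloor1/p\rfloor$. The final set does not depend on $w$, and the uniform distribution on it proves the lower bound.

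For the upper bound, take $|X|=\lfloor1/p\rfloor$ and let every $P_A$ be uniform. Each function that equals $1$ at one point and $a$ elsewhere lies in $W_0(P)$. The average of these functions is the stated constant. □

With $a=0$ and $p$ decreasing to $1/2$, the quotient $\kappa/\mu$ tends to $2$. So the factor $2$ in Proposition 5.1 is sharp. The next theorem shows that the improvement does not need an atom at $1$.

**Theorem 5.3.** *If $0$ is in the support of $\mathcal D$ and $\Pr[\xi=0]=0$, then $\kappa>\mu$. In particular, this holds when $\mathcal D$ has a positive density on $(0,1)$. The distributions with $\kappa>\mu$ form an open dense set in the weak topology.*

**Proof.** Let $G(t)=\Pr[\xi<t]$. By assumption $\mu>0$, $G(t)>0$ for $t>0$, and $G(t)\to0$ as $t\to0$. Choose the following positive constants, in this order:

- $c\in(0,1)$ with $G(c)<1/2$;
- $t_1=c\mu/2$ and $\theta_1=G(t_1/2)/2$;
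- $t_2\in(0,c)$ with $G(t_2/c)<\theta_1$, and $\theta_2=G(t_2/2)/2$;
- $\Delta=\min\{t_1\theta_1,t_2\theta_2\}/2$.

Fix a choice system $P$ on $X$. Say that $v$ *holds against* $u$ if $P_{\{u,v\}}(v)\ge1/2$. Put
$$\sigma(v)=P_X(\{u:v\text{ holds against }u\}),\qquad Z=\{v:\sigma(v)<\theta_1\}.$$
Define $Q$ as follows. Draw $v$ from $P_X$, and if $v\in Z$, replace it with probability $\Delta/2$ by a fresh draw from $P_X$.

Let $w\in W_0(P)$ and $M=\langle P_X,w\rangle$. Then
$$\langle Q,w\rangle=M+\frac\Delta2\sum_{v\in Z}P_X(v)\big(M-w(v)\big),\qquad M-\mu=\int_0^1\big(G(t)-P_X(w<t)\big)\,dt,\tag{7}$$
and the integrand is nonnegative by (1).

Suppose first that $P_X(w<t_i)<\theta_i$ for some $i\in\{1,2\}$. The integrand is then at least $\theta_i$ on $[t_i/2,t_i]$. Thus $M\ge\mu+\Delta$ and $\langle Q,w\rangle\ge\mu+\Delta/2$.

Suppose now that $P_X(w<t_i)\ge\theta_i$ for both $i$. If $w(v)<c\,w(u)$, then (1) gives $P_{\{u,v\}}(v)\le G(c)<1/2$. In that case $u$ holds against $v$, and $v$ does not hold against $u$. This has two consequences.

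- If $w(v)\ge\mu/2$, then $v$ holds against every $u$ with $w(u)<t_1$. So $\sigma(v)\ge\theta_1$ and $v\notin Z$.
- If $w(v)<t_2$, then $v$ holds only against points $u$ with $w(u)<t_2/c$. So $\sigma(v)\le G(t_2/c)<\theta_1$ and $v\in Z$.

Hence $w<\mu/2$ on $Z$ and $P_X(Z)\ge\theta_2$. By (7), $\langle Q,w\rangle\ge\mu+\Delta\theta_2\mu/4$. This bound also holds in the first case, and it does not depend on $P$ or $w$. Thus $\kappa>\mu$.

By Lemma 2.4, $\kappa$ is a uniform limit of lower semicontinuous functions of $\mathcal D$, so it is lower semicontinuous. Since $\mu$ is continuous, the set $\{\kappa>\mu\}$ is open. For density, replace $\xi$ by $\max\{\xi,\epsilon\}$ with probability $1-\epsilon$, and by a uniform variable on $[0,1]$ with probability $\epsilon$. The new distribution satisfies the first assertion and converges to $\mathcal D$ as $\epsilon\to0$. □

Part of the improvement can be obtained with small explicit constants.

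**Proposition 5.4.** *Let $\mathcal D$ be uniform on $[0,1]$, so that $\mu=1/2$. Call the selector twice on $R$ and then once on the set of the two answers. For every selector, the last answer $v$ satisfies $\mathbb E[f_S(v)]\ge\frac{19}{36}\max_Rf_S$. Moreover, $\kappa\ge19/36$.*

**Proof.** Normalize $\max_Rf_S=1$. Let $x\ge y$ be the marginal contributions of the first two answers, and let $\xi^+\ge\xi^-$ be the two noise values in sorted order. Then $x\ge\xi^+$ and $y\ge\xi^-$.

If $y<x$, the third call returns the worse element with probability at most $y/x$. So its expected contribution is always at least
$$x-\frac{(x-y)y}x\ \ge\ \psi(x,y):=x\Big(\frac34+\Big(\frac yx-\frac12\Big)_+^2\Big).$$
The function $\psi$ equals $3x/4$ for $y\le x/2$ and $x-y+y^2/x$ for $x/2\le y\le x$. It is therefore nondecreasing in both variables on $\{0\le y\le x\}$, and $\psi(x,y)\ge\psi(x,\xi^-)\ge\psi(\xi^+,\xi^-)$.

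The ratio $\xi^-/\xi^+$ is uniform on $[0,1]$ and independent of $\xi^+$. Hence
$$\mathbb E[\psi(\xi^+,\xi^-)]=\frac23\Big(\frac34+\frac1{24}\Big)=\frac{19}{36}.$$
Finally, apply the same three draws to a choice system $P$. By the coupling described after (1), the resulting distribution $Q$ satisfies $\langle Q,w\rangle\ge19/36$ for every $w\in W_0(P)$. □

For any $\eta\in(0,1)$, use this rule in place of Amplify with $s=\lceil(n/k)\ln(1/\eta)\rceil$. The proof of Lemma 3.5 then gives the guarantee $1-e^{-(1-\eta)19\gamma_{\min}/36}$ under uniform noise. The cost is at most $k(2s+2)$ evaluations, compared with $ks$ for the SLG.

## 6. Conclusion

We have determined the best guarantee for monotone non-submodular maximization with a cardinality constraint when only the answers of a noisy selector are observed. The threshold is $1-e^{-\kappa(\mathcal D)\gamma}$, and it exceeds the earlier $1-e^{-\mu\gamma}$ on an open dense set of noise distributions. The ALG approaches this threshold with linearly many function evaluations for all stationary selectors, and for arbitrary selectors when $1$ is in the support of $\mathcal D$. We leave open whether linearly many evaluations suffice in the remaining case, and what the exact value of $\kappa$ is for the uniform distribution.
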